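# Under ETH, Consistent Prudent Learning of $k$-Valued Grammars from Structures Takes Time $2^{\Theta(\sqrt n)}$ (for Fixed $k\ge 2$ and $\Sigma$ with $k|\Sigma|\ge 4$)

Claude

*Autonomous unpublished manuscript*

## Abstract

In (Costa Florêncio, 2000) it was shown that responsive, consistent and prudent learning of $k$-valued categorial grammars from structures is NP-hard when neither $k$ nor the alphabet $\Sigma$ is bounded. Later work gave hardness for fixed $k$, and parameterized hardness. These results do not determine how much time a learning function needs.

This paper gives matching bounds. Fix $k\ge2$ and $\Sigma$ with $m=k|\Sigma|\ge4$, and let $n$ be the size of the data. Update-time $k^{2\sqrt{mn}}\,n^{O(m)}$ is sufficient. Under the Exponential Time Hypothesis (ETH), update-time $O(2^{\gamma\sqrt{mn}})$ is impossible, for an absolute constant $\gamma>0$. The lower bound uses only forward application, so one letter, one slash and four types already suffice for hardness.

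It is also shown that, over a fixed alphabet and with forward application only, a grammar that is least-valued with respect to the sample can be found in time $2^{O(n^{3/4}\log n)}$. Under ETH it cannot be found in time $2^{o(n^{3/4})}$.

## 1 Identification in the Limit

In the model of (Gold, 1967) a learning function is shown longer and longer initial segments of a *text*, that is, an enumeration of the target language in which repetitions are allowed. It answers each segment with a grammar. The function *learns* a class $\mathcal G$ of grammars if, on every text for the language of a member of $\mathcal G$, its answers stabilize on one grammar for that language. The languages in this paper consist of structures, which are defined in Section 2.

### 1.1 Constraints on Learning Functions

We impose the three constraints used in (Costa Florêncio, 2000).

**Definition 1** *Let $\varphi$ be a computable function that learns $\mathcal G$. Consider the finite sequences whose elements all come from one language of the class.*

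- *$\varphi$ is* responsive *if it is defined on all these sequences.*
- *$\varphi$ is* consistent *if its conjecture on such a sequence generates every element of the sequence.*
- *$\varphi$ is* prudent *if its range is contained in $\mathcal G$.*

*A function with all three properties is called* admissible *for $\mathcal G$.*

### 1.2 Time Complexity of Learning Functions

The *size* of a sequence is its total number of symbol occurrences, repetitions included. The *update-time* of $\varphi$ is the worst-case time needed to compute its conjecture on a sequence of size at most $n$ from a language of the class. Giving $\varphi$ free access to its earlier work could save at most a factor $n$, which would not affect the results below.

The reduction from vertex cover in (Costa Florêncio, 2000) uses unbounded $k$, an unbounded alphabet and both slashes. That paper asks whether each of these three features can be avoided. Hardness for each fixed $k\ge2$ was proved in (Costa Florêncio, 2001). In (Costa Florêncio and Fernau, 2012) W[2]-hardness was shown, together with fixed-parameter tractability for other choices of parameters. To our knowledge, the reductions in this line of work let either $k$ or the alphabet grow with the instance, and no matching bounds in terms of $n$ have been given.

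The Exponential Time Hypothesis of (Impagliazzo and Paturi, 2001) states that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\varepsilon v})$. We use the following consequence of the sparsification lemma.

**Proposition 2** (Impagliazzo et al., 2001) *Under ETH there is a $\delta>0$ such that 3-SAT cannot be decided in time $O(2^{\delta N})$, where $N$ is the number of variables plus the number of clauses.*

For fixed $k$ and $\Sigma$, the best update-time of an admissible function for the $k$-valued grammars turns out to be as follows.

| Case | Update-time | Reference |
|---|---|---|
| $k=1$ | polynomial | (Kanazawa, 1998) |
| $k=2$, one letter | polynomial | Proposition 7 |
| $k=3$, one letter | at most $2^{O(\sqrt n)}$; hardness left open | Theorem 11 |
| all other cases | $2^{\Theta(\sqrt n)}$ under ETH | Theorem 11 |

## 2 Classical Categorial Grammar and Structure Languages

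Types are built from primitive types, among them the distinguished type $t$, by forming $B/A$ and $A\backslash B$. In both cases $A$ is the *argument* and $B$ the *result*. A grammar $G$ assigns finitely many types to each symbol of $\Sigma$.

Structures are built from symbols by the operations $\mathtt{fa}$ and $\mathtt{ba}$. Suppose $s'$ has type $A$. Then $\mathtt{fa}(s,s')$ has type $B$ if $s$ has type $B/A$, and $\mathtt{ba}(s',s)$ has type $B$ if $s$ has type $A\backslash B$. The set of structures of type $t$ is $\mathrm{FL}(G)$. A *sample* $D$ is a finite nonempty set of structures, and $G$ *fits* $D$ if $D\subseteq \mathrm{FL}(G)$.

For a type $T$, put $T[0]=T$ and let $T[j]$ be the result of $T[j-1]$. The *length* of $T$ is the $j$ for which $T[j]$ is primitive. The $j$-th argument and the $j$-th slash of $T$ are those of $T[j-1]$. The successive slashes form the *slash word* of $T$. We write $\tau_0=t$ and $\tau_{h+1}=\tau_h/t$.

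Every structure arises in a unique way by applying a symbol successively to $j\ge0$ argument structures. We therefore regard a structure as an ordered tree with one *node* for each symbol occurrence. A node $u$ has:

- a symbol;
- an *arity* $j_u$, and that many children;
- a slash word $w_u$ of length $j_u$, with $/$ for each forward and $\backslash$ for each backward application.

If all applications at a node are forward we write $a(s_1,\ldots,s_j)$. A sample without backward application is a *forward sample*. In a sample of size $n$ the arities sum to less than $n$.

Unfolding the two application rules gives the following description.

**Proposition 3** *$G$ fits $D$ if and only if every node $u$ can be given a type $T_u$, assigned by $G$ to its symbol, such that:*

1. *$w_u$ is a prefix of the slash word of $T_u$;*
2. *if $v$ is the $s$-th child of $u$, then $T_v[j_v]$ is the $s$-th argument of $T_u$;*
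3. *if $u$ is a root, then $T_u[j_u]=t$.*

Such a choice is a *typing*, and $T_u[j_u]$ is the *outcome* of $u$.

**Corollary 4** *If $G$ fits $D$, and $D$ has a root with symbol $a$ and slash word $w$, then $G$ assigns to $a$ a type whose slash word is exactly $w$.*

As is usual for unification, algorithms store types with common subtypes shared. Whether $G$ fits $D$ can be checked bottom-up in polynomial time. The lower bounds also hold if types have to be written out in full.

## 3 The Classes of Grammars

A grammar is *$k$-valued* if no symbol receives more than $k$ types, and *rigid* if it is 1-valued. Its *cardinality* is its total number of assignments.

Let $L\subseteq\mathrm{FL}(G)$. Then $G$ is *least-valued with respect to $L$* if it minimizes the largest number of types per symbol, among all grammars whose language includes $L$. *Least cardinality with respect to $L$* is defined likewise. The classes $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$ consist of the grammars $G$ that have these properties with respect to $\mathrm{FL}(G)$.

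**Proposition 5** (Kanazawa, 1998) *Each of $\mathcal G_{k\text{-valued}}$, $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$ has an admissible learning function, given uniformly in the alphabet.*

For upper bounds it is therefore enough to find some grammar in the class that fits the data. This follows from the familiar clock argument, see (Pitt, 1989).

**Proposition 6** *Let $\mathcal G$ be one of these classes. Suppose an algorithm finds a member of $\mathcal G$ that fits a given sample of size at most $n$, or reports that there is none, in time $f(n)$. Then $\mathcal G$ has an admissible learning function with update-time $f(n)+n^{O(1)}$.*

**Proof:** Let $\psi$ be admissible for $\mathcal G$. Given a sequence of size $n$, run $\psi$ on its successive initial segments for $n$ steps in total. If some computation finishes, and the last conjecture obtained fits the whole sequence, output that conjecture. Otherwise use the algorithm.

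This function is responsive, consistent and prudent. Along a text for a language of the class, the number of finished computations tends to infinity. So from some point on the last conjecture obtained is the limit of $\psi$. It fits all the data, and is output. $\square$

### 3.1 $k$-Valued Grammars

Unification decides in polynomial time whether a rigid grammar fits a sample, and produces one if so (Buszkowski and Penn, 1990; Kanazawa, 1998). One further case reduces to this.

**Proposition 7** *Over a one-letter alphabet, $\mathcal G_{2\text{-valued}}$ has an admissible learning function with polynomial update-time.*

**Proof:** We give the algorithm required by Proposition 6. Assume $D$ has a node of positive arity, since otherwise the type $t$ suffices. Consider a typing of $D$ by a 2-valued grammar.

Some node has a first child of arity 0. Let $A$ be the type of that node and $B$ the type of the child. Then $B$ is the first argument of $A$, so these are the two types of the grammar. Since $A$ is neither $t$ nor an argument of $A$ or $B$, all nodes of arity 0 have type $B$.

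Since $B$ is not its own first argument, a node of positive arity has type $A$ exactly when its first child has outcome $B$. This happens exactly when that child has arity 0, or has type $A$ and an arity $j_0$ with $A[j_0]=B$. There is at most one such $j_0$.

Thus $j_0$ determines, bottom-up, which nodes have which type. Try all $j_0\in\{1,\ldots,n\}$, where $j_0=n$ covers the case that no arity in $D$ qualifies. For each choice, give the two kinds of node different symbols and look for a rigid grammar. Any such grammar becomes a 2-valued grammar for $D$ when the symbols are identified again. $\square$

### 3.2 Least-Valued and Least Cardinality Grammars

For these classes some care is needed in saying which problem is hard. The *flat grammar* of $D$ assigns to the symbol of each node $u$ the type that has slash word $w_u$, ends in $t$, and has all its arguments equal to $t$.

**Proposition 8** *$\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$ have admissible learning functions with polynomial update-time, uniformly in the alphabet.*

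**Proof:** Let $F$ be the flat grammar of $D$. The subtree at every node of $D$ belongs to $\mathrm{FL}(F)$. Apply Corollary 4 to these subtrees. It shows that any grammar whose language includes $\mathrm{FL}(F)$ gives each symbol at least as many types as $F$ does. So $F$ fits $D$ and lies in both classes, and Proposition 6 applies. $\square$

Hence, unless P = NP, Corollaries 13 and 14 of (Costa Florêncio, 2000) do not hold for arbitrary admissible functions. Their argument needs a conjecture that is least with respect to *the sample*, whereas prudence only makes it least with respect to its own language. Corollary 12 and Proposition 13 below concern the stronger requirement.

## 4 The Proof

### 4.1 The Lower Bound

We begin with an informal sketch. One part of the sample, the *frame*, uses up all available types and forces their lengths to be distinct. The outcome and arity of a node then determine its type, and hence the outcomes of its children. A grammar that fits the frame thus behaves like a deterministic automaton running down the sample, with its transition table stored in the argument positions of its types.

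With $m$ types there is room for about $mR$ table entries, each of which can be consulted by a structure of size $O(R)$. A formula with $N\approx mR$ variables and clauses therefore yields a sample of size about $NR\approx N^2/m$.

The automaton that is simulated has two states. That consistency is NP-hard for two-state automata over large alphabets is due to Angluin, see (Pitt and Warmuth, 1993), and the encoding of clauses below is a variant of that idea. The additional work is to store such an automaton in few types, over few symbols.

**Proposition 9** *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. The input is a 3-CNF formula $\Phi$ with $N$ variables and clauses in total, an alphabet $\Sigma$, and $k\ge2$, such that $m=k|\Sigma|$ satisfies $4\le m\le N^{2/3}$. The output is a forward sample $D$ over $\Sigma$ of size at most $CN^2/m$, such that:*

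1. *every grammar that fits $D$ assigns at least $k$ types to each symbol;*
2. *if $\Phi$ is satisfiable, some $k$-valued grammar using only $/$ fits $D$;*
3. *if any $k$-valued grammar fits $D$, then $\Phi$ is satisfiable.*

**Proof:** By repeating literals we may assume that every clause has exactly three. For each variable $x$ introduce three *actions*: the literals $x$ and $\bar x$, and an auxiliary action $x^*$.

*Parameters.* Let $P=|\Sigma|\lfloor k/2\rfloor$, which is at least 2, and let $p=\lfloor P/2\rfloor$. Then $m/9\le p\le m/4$. Let $R$ be the least integer such that
$$R\equiv1\pmod 4\qquad\text{and}\qquad R\ge 3N/p+2 .$$
Then $R=O(N/m)$ and $R-1\ge12N^{1/3}$. In particular $R\ge5$ and $(R-1)^2\ge p$.

Take an ordered tree with $p$ inner vertices, called *blocks*, each of which has $R-1$ children. Fill it breadth-first, so that a path from the root block $o$ passes through at most three blocks. The tree has $p(R-2)+1\ge3N$ leaves. Reserve a different leaf for each action.

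Every block $b$ receives the following data.

- An arity $r_b$. Put $r_o=R$, and $r_b=R+1$ for $b\ne o$.
- Two numbers $h(b,0)$ and $h(b,1)$. Put $h(o,i)=i$. For the other blocks use the numbers $4R+4j$ with $0\le j<2(p-1)$, each once.
- Two symbols $z_b$ and $f_b$, not necessarily different. Distribute these $2p$ roles over $\Sigma$ so that no symbol has more than $\lfloor k/2\rfloor$ of them. This is possible since $2p\le P$.

Write $z$ for $z_o$. Let $W_b$ be the structure $f_b(\ldots)$ with $r_b$ arguments. Its $s$-th argument is $z_{b'}$ if the $s$-th child of $b$ is a block $b'$, and is $z$ in all other cases, including $s\ge R$.

*The frame.* For every block $b$ and $i\in\{0,1\}$, put two structures into $D$:

- $z_b(z,\ldots,z)$, with $h(b,i)$ arguments;
- $W_b$ applied to $h(b,i)$ further arguments $z$.

For $b=o$ the root arities are $0,1,R,R+1$. For the other blocks they are at least $4R$, and are congruent to 0 modulo 4 for the first kind of structure and to 2 for the second. So all these arities are distinct.

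Each symbol is so far at the root of at most $k$ structures. Add *padding* structures $a(z,\ldots,z)$ until every $a\in\Sigma$ is at the root of exactly $k$. For each of them use the least even arity $\ge4R$ that has not yet been used.

The frame now has $m$ structures with distinct root arities, and all arguments of their roots are single symbols. The set $\Lambda$ of root arities consists of $0,1,R,R+1$ and even numbers $\ge 4R$. Since $R$ is odd and at least 5, every $h\in\Lambda$ satisfies
$$h+R\in\Lambda\ \Longrightarrow\ h\in\{0,1\}, \tag{1}$$
$$h+1\in\Lambda\ \Longrightarrow\ h\in\{0,R\}\ \Longrightarrow\ h+R-1\notin\Lambda. \tag{2}$$

*The formula.* Let $y$ be an action. Suppose the path to its leaf visits the blocks $b_1=o,\ldots,b_l$, and leaves $b_j$ through child number $s_j$. Define the context $C_y[\,\cdot\,]$ by nesting. For $j<l$, argument $s_j$ of $W_{b_j}$ is replaced by $W_{b_{j+1}}$. Argument $s_l$ of $W_{b_l}$ is replaced by the hole. The top node of $C_y$ has arity $R$.

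Let $Y_0=z(z)$. Let $Y_1$ be $W_o$ without its last argument, so that its root has arity $R-1$. For every variable $x$ add to $D$ the structures
$$C_x[C_{x^*}[Y_0]]\qquad\text{and}\qquad C_{\bar x}[C_{x^*}[Y_1]], \tag{3}$$
and for every clause $\ell_1\vee\ell_2\vee\ell_3$ add
$$C_{\ell_1}[C_{\ell_2}[C_{\ell_3}[Y_1]]]. \tag{4}$$

*Size.* All members of $\Lambda$ are $O(R+m)$, so the frame has size $O(N+m^2)$. There are at most $2N$ other structures, each of size $O(R)$. Since $m^3\le N^2$, the total is $O(N^2/m)$, with an absolute constant.

*Claim 1* follows from Corollary 4, applied to the frame.

*Claim 2.* Let $\nu$ be a satisfying assignment, extended to literals. For $i\in\{0,1\}$ put
$$\pi_\ell(i)=\max(i,\nu(\ell))\ \text{ for a literal }\ell,\qquad \pi_{x^*}(i)=(i+\nu(x))\bmod 2 .$$
Let $F(b,i)$ be the type $(\cdots(\tau_{h(b,i)}/X_{r_b})\cdots)/X_1$, where
$$X_s=\begin{cases}\tau_{h(b',i)}&\text{if the $s$-th child of $b$ is the block }b',\\ \tau_{\pi_y(i)}&\text{if it is the leaf of the action }y,\\ t&\text{in all other cases.}\end{cases}$$
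For all blocks $b$, let $G$ contain the assignments
$$z_b\mapsto\tau_{h(b,0)},\ \tau_{h(b,1)}\qquad\qquad f_b\mapsto F(b,0),\ F(b,1).$$
For each padding structure with root symbol $a$ and arity $j$, add $a\mapsto\tau_j$. There is one assignment per frame structure, so $G$ is $k$-valued.

The symbol $z$ has both $\tau_0$ and $\tau_1$, and $z_{b'}$ has both $\tau_{h(b',0)}$ and $\tau_{h(b',1)}$. Hence $F(b,i)$ gives $W_b$ the type $\tau_{h(b,i)}$, and $G$ fits the frame. Also, $Y_0$ has type $\tau_0$. The structure $Y_1$ has type $\tau_1$, because the last argument of $F(o,0)$ is $t$.

If a structure $s$ has type $\tau_{\pi_y(i)}$, then $F(b_1,i),\ldots,F(b_l,i)$ give $C_y[s]$ the type $\tau_i$. Moreover
$$\pi_{x^*}(\pi_x(0))=0,\qquad \pi_{x^*}(\pi_{\bar x}(0))=1,\qquad \pi_{\ell_3}(\pi_{\ell_2}(\pi_{\ell_1}(0)))=1$$
for every variable and clause. So the structures (3) and (4) have type $\tau_0=t$.

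*Claim 3.* Let $G$ be any $k$-valued grammar that fits $D$, and fix a typing. By Corollary 4, $G$ has exactly $m$ assignments, one of each length in $\Lambda$. Each is used with all its arguments at a root of the frame. The children of these roots have arity 0, so every argument of a type of $G$ is itself a type of $G$.

Call the length of the outcome of a node its *state*. Roots have state 0, and every other outcome is an argument of a type of $G$. So all states lie in $\Lambda$.

A node with state $h$ and arity $j$ has a type of length $h+j$. Thus $h+j\in\Lambda$, and the pair $h,j$ determines the type of the node and the states of its children. It follows that the state at the hole of any occurrence of $C_y$ depends only on $y$ and on the state $h$ at its top. Denote it by $\delta_y(h)$.

Consider the two structures (3). The top node of $C_{x^*}$ has arity $R$, so (1) gives $\delta_x(0),\delta_{\bar x}(0)\in\{0,1\}$. If these two states were equal, the occurrences of $Y_0$ and $Y_1$ would have the same state $h$. Then $h+1$ and $h+R-1$ would both lie in $\Lambda$, contrary to (2). Hence $\nu(\ell)=\delta_\ell(0)$ is a truth assignment.

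If $\nu$ falsified a clause, then $Y_1$ would have state 0 in the corresponding structure (4). This is impossible, because $R-1\notin\Lambda$. $\square$

### 4.2 The Upper Bound

One might hope for a reduction with a much smaller sample. The next proposition rules this out under ETH. Its proof rests on two observations. Few nodes have large arity, and nodes of small arity see only the first few arguments of each type.

**Proposition 10** *Let $\kappa:\Sigma\to\mathbb N$ have sum $m\ge1$ and maximum $k$. Given $\kappa$ and a sample $D$ of size $n$, one can find a grammar that fits $D$ and assigns at most $\kappa(a)$ types to each symbol $a$, or establish that there is none, in time*
$$k^{2\sqrt{mn}}\,(m+n)^{O(m)} .$$

**Proof:** An *entry* is a pair $(a,i)$ with $1\le i\le\kappa(a)$, and its symbol is $a$. A *skeleton* is a finite acyclic directed graph in which every vertex has at most one outgoing edge. Each edge is marked with a slash, and some entries are given a start vertex.

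Write $e[j]$ for the vertex reached from the start of $e$ after $j$ edges. The entry $e$ *matches* the node $u$ if they have the same symbol, $e[j_u]$ exists, and the path to it is marked $w_u$.

A *solution* consists of a skeleton, a map $\alpha$ from its non-sinks to its vertices, and a matching entry $c(u)$ for every node $u$, such that:

- (S1) adding all edges $y\to\alpha(y)$ creates no cycle;
- (S2) if $v$ is the $s$-th child of $u$, then $\alpha(c(u)[s-1])=c(v)[j_v]$;
- (S3) if $u$ is a root, then $c(u)[j_u]$ is a sink.

*From solutions to grammars.* Give every sink the type $t$. Give a non-sink $y$ the type whose slash is the mark of its edge, whose result is the type of its successor, and whose argument is the type of $\alpha(y)$. This is well defined by (S1). For each entry that has a start vertex, assign the type of that vertex to its symbol. By Proposition 3 the resulting grammar fits $D$, and it respects $\kappa$.

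*From grammars to solutions.* Suppose a grammar that respects $\kappa$ fits $D$. Index its assignments by entries, writing $T^e$ for the type of $e$, and let $c$ record a typing. For each entry $e$ that is used, choose a node $u_e$ with $c(u_e)=e$ whose arity $r_e$ is as large as possible.

Let the skeleton be the union of the paths
$$P_e:\quad T^e[0]\to T^e[1]\to\cdots\to T^e[r_e].$$
Equal types count as the same vertex, each edge carries the slash of the type it leaves, and $e$ starts at $T^e$. Let $\alpha(y)$ be the argument of the type $y$. This is a vertex: $y=T^e[s-1]$ for some $e$ and $s\le r_e$, so $\alpha(y)$ is the outcome of the $s$-th child of $u_e$.

All edges lead to proper subtypes, which gives (S1). Conditions (S2) and (S3) follow from Proposition 3. Call this the *reference solution*.

The algorithm has four steps. The first two try all possibilities, and the last two take polynomial time for each possibility.

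*Step 1: the skeleton.* Order the paths $P_e$ of the reference solution by nondecreasing length of their last type $T^e[r_e]$. If $P_e$ meets an earlier path, it stays inside that path from then on. Indeed, both paths proceed by taking results, and the earlier one descends at least as far.

The addition of $P_e$ is therefore described by $e$, by $u_e$, and, if it meets the earlier paths, by the position at which it first does so and the vertex it meets. Its slashes are those of $w_{u_e}$. There are at most $\sum_e(r_e+1)\le n+m$ vertices, so there are $(m+n)^{O(m)}$ such descriptions of a skeleton together with the nodes $u_e$. Enumerate them, keeping those in which each $e$ matches $u_e$. Entries without a start vertex are ignored from here on.

*Step 2: wide nodes and early arguments.* Put $R=\lceil\sqrt{n/m}\,\rceil$. Call a node *wide* if its arity exceeds $R$, and *narrow* otherwise. Enumerate all choices of a matching entry $c(v)$ for the following nodes $v$:

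- all wide nodes;
- the first $\min(R,r_e)$ children of each $u_e$.

There are at most $n/R+mR\le2\sqrt{mn}+m$ such nodes, with at most $k$ choices each.

For each $e$ and $s\le\min(R,r_e)$, fix $\alpha(e[s-1])=c(v)[j_v]$, where $v$ is the $s$-th child of $u_e$. Discard the choice if some vertex receives two different values.

*Step 3: narrow nodes.* Compute, bottom-up, a set $E(u)$ of entries for every node $u$, and put $V(u)=\{e[j_u]:e\in E(u)\}$. For a wide node, $E(u)=\{c(u)\}$. For a narrow node, $E(u)$ consists of the entries $e$ such that $e$ matches $u$, $j_u\le r_e$, and
$$\alpha(e[s-1])\in V(v)\quad\text{whenever $v$ is the $s$-th child of }u .$$
All values of $\alpha$ needed here were fixed in Step 2. Discard the choice unless $V(u)$ contains a sink for every root $u$.

For each non-sink $y$, let $A(y)$ be the set of vertices $y'$ that meet both of these conditions:

- if $\alpha(y)$ was fixed in Step 2, then $y'=\alpha(y)$;
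- $y'\in V(v)$ whenever $v$ is the $s$-th child of a wide node $u$ with $c(u)[s-1]=y$.

Any map $\alpha$ that satisfies (S1) and has $\alpha(y)\in A(y)$ for all $y$ extends to a solution. To see this, choose entries from the top down, disregarding the entries guessed for narrow nodes in Step 2. At a root $u$, choose $e\in E(u)$ such that $e[j_u]$ is a sink. Suppose $e\in E(u)$ has been chosen and $v$ is the $s$-th child of $u$. Then $\alpha(e[s-1])\in V(v)$, by the definition of $E(u)$ if $u$ is narrow and by that of $A$ if $u$ is wide. So some entry of $E(v)$ satisfies (S2).

Conversely, suppose Steps 1 and 2 agree with the reference solution. By induction from the bottom up, the reference entry of every node $u$ lies in $E(u)$. Here $j_u\le r_{c(u)}$ holds by the choice of the nodes $u_e$. So this choice is not discarded, and the reference map satisfies $\alpha(y)\in A(y)$ for all $y$.

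*Step 4: avoiding cycles.* Mark all sinks. As long as some unmarked vertex $y$ has a marked successor and a marked element of $A(y)$, let $\alpha(y)$ be that element and mark $y$. If every vertex gets marked, the order of marking shows that (S1) holds, and we have a solution.

Suppose some map $\alpha'$ with values in the sets $A(y)$ satisfies (S1). If the process stopped with unmarked vertices left, acyclicity would give an unmarked $y$ whose successor and $\alpha'(y)$ are both marked. The process could then have continued. So it marks every vertex.

The algorithm thus finds a solution whenever a suitable grammar exists. It examines at most $(m+n)^{O(m)}k^{2\sqrt{mn}+m}$ choices. Since $k\le m$, the time bound follows. $\square$

### 4.3 The Bounds Combined

**Theorem 11** *Fix $k$ and $\Sigma$, and let $m=k|\Sigma|$.*

1. *$\mathcal G_{k\text{-valued}}$ has an admissible learning function with update-time $k^{2\sqrt{mn}}(m+n)^{O(m)}$.*
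2. *If $k\ge2$ and $m\ge4$, no admissible learning function for $\mathcal G_{k\text{-valued}}$ has polynomial update-time, unless P = NP.*
3. *Under ETH there is a $\gamma>0$, independent of $k$ and $\Sigma$, such that for $k\ge2$ and $m\ge4$ no such function has update-time $O(2^{\gamma\sqrt{mn}})$.*

*Parts 2 and 3 also hold for the subclass of grammars that use only $/$.*

**Proof:** Part 1 follows from Propositions 6 and 10.

For the other parts, let $\varphi$ be admissible with the update-time in question. Given a formula $\Phi$ with $N\ge m^{3/2}$, construct the sample $D$ of Proposition 9. Run $\varphi$ on a listing of $D$, stopping it when its time bound expires. Accept if it has produced a $k$-valued grammar that fits $D$.

If $\Phi$ is satisfiable, then $D$ is part of a language of the class, and of the subclass. Admissibility then guarantees acceptance. If $\Phi$ is unsatisfiable, no output passes the test. This proves part 2.

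For part 3, note that $\sqrt{mn}\le\sqrt C\,N$. The whole procedure takes time polynomial in $N$ and in the time bound of $\varphi$, with an absolute degree $d$. So it runs in time $2^{d\gamma\sqrt C N}N^{O(1)}$. This contradicts Proposition 2 when $\gamma<\delta/(d\sqrt C)$. $\square$

Propositions 9 and 10 both allow $m$ to grow. They therefore also apply to the optimization problems of Subsection 3.2.

**Corollary 12** *Fix any alphabet. Given a forward sample $D$ of size $n$, a grammar that is least-valued with respect to $D$ can be found in time $2^{O(n^{3/4}\log n)}$. Under ETH it cannot be found in time $2^{o(n^{3/4})}$. The same holds for least cardinality with respect to $D$.*

**Proof:** If $d$ different arities occur in $D$, then $d(d-1)/2\le n$. The flat grammar of a forward sample is $d$-valued. So both optima are attained within some budget $\kappa$ whose sum is at most $d|\Sigma|=O(\sqrt n)$. Apply Proposition 10 to each of these polynomially many budgets.

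For the lower bound, apply Proposition 9 with one letter and $k=\lfloor N^{2/3}\rfloor$, for $N\ge8$. The sample has size $O(N^{4/3})$. Its least value and its least cardinality equal $k$ exactly when $\Phi$ is satisfiable. Time $2^{o(n^{3/4})}$ would thus decide 3-SAT in time $2^{o(N)}$. $\square$

The restriction to one slash is essential here, although it makes no difference in Theorem 11.

**Proposition 13** *Suppose both kinds of application may occur. Under ETH, a grammar that is least-valued, or of least cardinality, with respect to a given sample cannot be found in time $2^{o(n/\log n)}$, even over one letter.*

**Proof:** We adapt the proof of Proposition 9, using slash words instead of blocks to tell the actions apart. Let $\Phi$ have $v$ variables, and put $R=2+\lceil\log_2 3v\rceil$ and $k=6v+2$. Give each action $y$ its own slash word $w_y$ of length $R$, beginning with $\backslash$ and ending with $/$.

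Let $S(w)$ be the structure whose root has slash word $w$ and whose other nodes have arity 0. The frame consists of $k$ structures $S(w)$: one for the empty word, one for $/$, and one for each of the words $w_y$ and $w_y/$.

Let $C_y$ be $S(w_y)$ with its first argument replaced by the hole, and let $Y_0=S(/)$. Let $Y_1$ be $S(w_y)$ without its last argument, for one fixed action $y$. Add the structures (3) and (4). The sample has size $O(N\log N)$ and needs at least $k$ types.

Suppose $\Phi$ is satisfiable, and define $\pi_y$ as before. Take the types $\tau_0$ and $\tau_1$. For each $y$ and $i\in\{0,1\}$, also take the type $T$ with $T[R]=\tau_i$ whose first $R$ slashes form $w_y$ and whose first $R$ arguments are $\tau_{\pi_y(i)},t,\ldots,t$. These $k$ types fit the frame and give $Y_i$ the type $\tau_i$. They give $C_y[s]$ the type $\tau_i$ whenever $s$ has type $\tau_{\pi_y(i)}$. So they fit the sample.

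Conversely, a $k$-valued grammar that fits the sample has exactly one type for each slash word of the frame. The type at the top of $C_y$ must have slash word $w_y$ or $w_y/$. So the state there is 0 or 1, and it determines the state at the hole. The state of $Y_0$ is 0, since only the type of length 1 has a slash word beginning with $/$. The state of $Y_1$ is not 0, since no type has length $R-1$. As before, (3) makes $\nu(\ell)=\delta_\ell(0)$ a truth assignment, and (4) makes it satisfy $\Phi$.

Since $n/\log n=O(N)$, Proposition 2 completes the proof. $\square$

## 5 Conclusion and Further Research

The three features of the reduction in (Costa Florêncio, 2000) can be removed simultaneously. Admissible learning remains NP-hard with one slash for every fixed $k\ge2$ and fixed $\Sigma$ with $k|\Sigma|\ge4$. Under ETH its update-time in these cases is $2^{\Theta(\sqrt n)}$. The upper bound is unconditional, so the hardness result cannot be strengthened to one that is exponential in the size of the data.

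Three questions remain. The first is the case of three types over one letter, the only pair of $k$ and $|\Sigma|$ not classified here.

The second concerns a factor $\log k$. The coefficient of $\sqrt n$ in the exponent lies between $\Omega(\sqrt m)$ and $O(\sqrt m\log k)$. The same factor separates the two bounds of Corollary 12.

The third concerns arity. The samples constructed here apply a symbol to very many arguments, and some growth in arity is unavoidable unless P = NP. If all arities are at most $r$, one can take $R=r$ in the proof of Proposition 10. There are then no wide nodes, and the time becomes $k^{mr}(m+n)^{O(m)}$. Small arities and large lexicons are the linguistically natural case, and it would be useful to know whether this dependence on $m$ can be improved.
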